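# Hot Spots of Spatiotemporal GARCH Fields: A Five-Lag Threshold at the Boundary of Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local maxima, or hot spots, of the volatility surface of a geostatistical GARCH process with constant coefficients and smooth isotropic Gaussian innovations. The coefficients approach the boundary of strict stationarity along a curve of geometric discounts, on which the Lyapunov exponent is $-\varepsilon$. On the line and in the plane, the expected density of hot spots has a finite, explicit limit whenever the first ARCH and GARCH coefficients are positive. For a pure ARCH($q$) field with positive coefficients, it stays bounded in these dimensions if and only if $q\ge5$. On the line, it grows like $\varepsilon^{-2+o(1)}$, $\varepsilon^{-1+o(1)}$ and $\varepsilon^{-1/3+o(1)}$ for one, two and three lags. For four lags it grows at least like $|\log\varepsilon|^2$, but more slowly than any power of $1/\varepsilon$.

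## 1 Introduction

A map of volatility is usually read through its peaks, which mark the places where risk is concentrated. In the geostatistical GARCH model of Aouri and Otto (2025), every point of a continuous domain runs its own GARCH recursion, and the innovations are spatially correlated Gaussian fields. Today's map is therefore built from all past innovation fields, and it has peaks even if the coefficients are the same everywhere. We ask how many peaks there are, and whether they multiply as the process remembers more of its past.

Earlier work falls into three groups:

1. Stationarity and tails of GARCH processes at a single site (Nelson, 1990; Bougerol and Picard, 1992; Basrak et al., 2002).
2. Spatiotemporal volatility models on finite networks, compared by Meli Chrisko et al. (2026), and the simulation-based assessment of risk hot spots (Angulo and Madrid, 2026).
3. Exact formulas for the maxima of Gaussian fields (Rice, 1945; Longuet-Higgins, 1957), and for the geometry of fixed functionals of Gaussian fields (Worsley, 1994; Taylor and Vadlamani, 2013).

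The third group supplies our starting point, the Kac–Rice formula. However, a GARCH surface depends on infinitely many fields, and the number that matter is random and diverges near the stationarity boundary. Aouri and Otto (2025, Remark 1) discuss the spatial scale of volatility through the covariance of squared innovations. We know of no earlier count of its maxima.

In this paper, we show that the answer depends sharply on the lag structure. In one or two dimensions, a first-lag GARCH term keeps the density of hot spots bounded, and so do five ARCH lags. Four lags do not. In the bounded case the limit differs from the Gaussian formula: each maximum is weighted by twice the squared positive part of its standardised height.

Section 2 sets out the model and states the results. Section 3 evaluates them for GARCH(1,1), and Section 4 discusses what remains open. All proofs are in the Appendix.

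## 2 Hot Spots of the Spatiotemporal GARCH Model

For $s\in\mathbb R^d$ and $t\in\mathbb Z$, consider

$$Z_t(s)=\sigma_t(s)\eta_t(s),\qquad \sigma_t^2(s)=\omega+\sum_{i=1}^q\alpha_iZ_{t-i}^2(s)+\sum_{j=1}^p\beta_j\sigma_{t-j}^2(s),\tag{1}$$

with $\omega>0$ and nonnegative constant coefficients. This is the field by which Aouri and Otto (2025) locally approximate their heterogeneous model.

Put $r=\max(p,q)$ and $a_i(y)=\alpha_iy^2+\beta_i$, where missing coefficients are zero. Write $y_k=\eta_{-k}(s)$. Iterating (1) gives $\sigma_0^2=\omega\sum_{n\ge0}\Pi_n$, where $\Pi_0=1$, $\Pi_n=0$ for $n<0$, and

$$\Pi_n=\sum_{i=1}^ra_i(y_n)\Pi_{n-i}\qquad(n\ge1).\tag{2}$$

Let $S_n=\log(\Pi_n+\dots+\Pi_{n-r+1})$. The Lyapunov exponent is $\gamma=\lim S_n/n$, and $\gamma<0$ is the usual condition for strict stationarity.

### 2.1 Model Assumptions

We first need innovations that are smooth enough for maxima to be counted.

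**Assumption 1.** The $\eta_t$ are independent copies of a centred, stationary, isotropic Gaussian field $\eta$ with unit variance and $C^3$ paths. Length is scaled so that $\operatorname{Var}(\partial\eta/\partial s_1)=1$.

This covers Matérn covariances with smoothness above three, but not the exponential covariance. We write $m_4=\operatorname{Var}(\partial^2\eta/\partial s_1^2)$.

**Assumption 2.** One of the following holds.

- **(G)** $\alpha_1>0$, $\beta_1>0$ and $\alpha_r+\beta_r>0$. We then put $q_*=\infty$.
- **(A)** $p=0$ and $\alpha_1,\dots,\alpha_q>0$. We then put $q_*=q$.

Next we specify how the boundary is approached.

**Assumption 3.** The vector $(\alpha,\beta)$ is fixed and has $\gamma=0$. The field is generated by the discounted coefficients $e^{-i\varepsilon}\alpha_i$ and $e^{-j\varepsilon}\beta_j$, where $\varepsilon\downarrow0$.

Discounting multiplies $\Pi_n$ by $e^{-\varepsilon n}$, so the exponent becomes $-\varepsilon$. Every coefficient vector with a negative exponent that satisfies Assumption 2 lies on exactly one such curve. From now on, $\Pi_n$ and $S_n$ refer to the undiscounted coefficients. Up to an additive constant, $\log\sigma_0^2$ equals

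$$h=\log\sum_{n\ge0}e^{S_n-\varepsilon n}.$$

### 2.2 Counting Hot Spots

A *hot spot* is a point at which $\sigma_0^2$ has zero gradient and a negative definite Hessian. Let $\mathcal N_\varepsilon\in[0,\infty]$ be the expected number of hot spots in $[0,1]^d$.

At a fixed site, write $\xi_k=\nabla\eta_{-k}$ and $\nabla^2\eta_{-k}=\Gamma_k-y_kI_d$. The variables $y_k$, $\xi_k$ and $\Gamma_k$ are independent centred Gaussians. For a function $f(y)$, let $Df=(\partial_kf)$ and $D^2f=(\partial_{kl}f)$ denote derivatives in the $y_k$. With $K[\xi]=\sum_{k,l}K_{kl}\xi_k\xi_l^\top$, the spatial Hessian of $f$ is

$$\nabla^2f=D^2f[\xi]+\sum_k\partial_kf\,(\Gamma_k-y_kI_d).\tag{3}$$

Put $g=Dh$ and $e=g/|g|$. Let $\mathcal Hf$ be the expression (3) with $\xi_k$ replaced by $\xi_k^\perp=\xi_k-e_k\sum_le_l\xi_l$. Finally, let $\det_+M=\det M$ if $M$ is positive definite, and $\det_+M=0$ otherwise.

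**Proposition 1.** Under Assumptions 1–3, the volatility surface is almost surely $C^3$, and

$$\mathcal N_\varepsilon=(2\pi)^{-d/2}\,\mathbb E\det{}_+\big(-\mathcal Hh/|g|\big).\tag{4}$$

### 2.3 Properties of the Hot Spot Density

Theorem 1 treats the models in which the density converges, and Theorem 2 those in which it diverges.

**Theorem 1 (Finite limit).** Let Assumptions 1–3 hold with $q_*>\max(4,2d)$. Then the limits

$$\lambda_{2j}=\lim_{n\to\infty}n^{-1}\operatorname{Var}\big(\partial^jS_n/\partial s_1^j\big),\qquad j=0,1,2,$$

are finite and positive. Let $(U,H)$ be a centred Gaussian pair, consisting of a scalar and a symmetric matrix, with

$$\mathbb EU^2=1,\qquad \mathbb E[UH]=-\frac{\lambda_2}{\sqrt{\lambda_0}}I_d,\qquad \mathbb E[H_{ij}H_{kl}]=\frac{\lambda_4}{3}(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$

Then

$$\lim_{\varepsilon\downarrow0}\mathcal N_\varepsilon=(2\pi\lambda_2)^{-d/2}\,\mathbb E\big[2U_+^2\det{}_+(-H)\big].\tag{5}$$

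For $d=1$, the limit equals

$$\frac1{2\pi}\sqrt{\frac{\lambda_4}{\lambda_2}}\left(1+\frac{\lambda_2}{\sqrt{\lambda_0\lambda_4}}\right)^2.\tag{6}$$

For $d=2$, with $\varrho=\lambda_2\sqrt{3/(2\lambda_0\lambda_4)}$, it equals

$$\frac{\lambda_4}{3\pi^2\lambda_2}\left[2\varrho^2\arccos(-\varrho)+\frac73\varrho\sqrt{1-\varrho^2}+\frac{3-2\varrho^2}{3\sqrt3}\arccos\frac{-\varrho}{\sqrt{3-2\varrho^2}}\right].\tag{7}$$

Without the weight $2U_+^2$, the right side of (5) would be the density of maxima of a Gaussian field. We now turn to short ARCH models, for which the rates are as follows.

| $q$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\Lambda_q(\varepsilon)$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/3}\log^{4/3}(1/\varepsilon)$ | $\log^2(1/\varepsilon)$ |

**Theorem 2 (Divergence).** Let Assumptions 1–3 hold in case (A) with $q\le4$. For every $d$ there is $c>0$ such that $\mathcal N_\varepsilon\ge c\,\Lambda_q(\varepsilon)^d$ for all small $\varepsilon$. If $d=1$, then for each $\delta>0$ we also have $\mathcal N_\varepsilon\le\varepsilon^{-\delta}\Lambda_q(\varepsilon)$ for all small $\varepsilon$.

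**Corollary 1.** Under Assumptions 1–3 with $d\le2$, the density $\mathcal N_\varepsilon$ stays bounded as $\varepsilon\downarrow0$ if and only if $q_*\ge5$.

**Remark 1.** The threshold has a heuristic explanation. An ARCH($q$) recursion forgets its past at any site where $q$ consecutive innovations vanish. Near such a configuration, $S_n$ behaves like $\log|z|^2$ with $z\in\mathbb R^q$. Its second derivatives are of order $|z|^{-2}$, which is square integrable exactly when $q>4$. The effect is spatial: at a single site, $S_n$ has a Brownian limit for every $q$ (Lemma A.3).

## 3 The GARCH(1,1) Field

For GARCH(1,1), we have $S_n=\sum_{k\le n}\psi(y_k)$ with $\psi(y)=\log(\alpha_1y^2+\beta_1)$. The constants are then one-dimensional Gaussian integrals:

$$\lambda_0=\operatorname{Var}\psi(y_1),\qquad\lambda_2=\mathbb E\psi'(y_1)^2,\qquad\lambda_4=3\,\mathbb E\psi''(y_1)^2+m_4\lambda_2.$$

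If $\alpha_1/\beta_1\to0$ along the boundary, their ratios tend to $2:4:(12+4m_4)$. For the squared exponential covariance, $m_4=3$, and (7) tends to

$$\frac2{\pi^2}\left(\frac{3\pi}4+\frac76+\frac{4\pi}{9\sqrt3}\right)\approx0.88.$$

A single innovation field has $1/(2\sqrt3\pi)\approx0.092$ maxima per unit area. In this regime, unbounded memory multiplies the number of peaks by less than ten.

## 4 Conclusion

We determined, within Assumptions 1–3 and in dimensions one and two, which volatility maps keep a bounded density of hot spots at the stationarity boundary. We also computed the limit, and on the line we found the exponents of divergence.

Several questions remain. For $d\ge2$ and $q\le4$ we prove only lower bounds, and the range $5\le q\le2d$ is open. The boundary studied here lies beyond the finite-variance region assumed by Aouri and Otto (2025). Spatially varying coefficients are not treated, since they add a drift to the gradient that is conditioned to vanish in (4).

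## A Appendix

Section A.1 proves the main results from five lemmas. These are stated and proved in Section A.2.

Throughout, $T=\varepsilon^{-2}$ is large, $u_k=y_k^2$ and $\bar u_k=u_k\wedge1$. The symbol $|\cdot|$ denotes the Euclidean or Hilbert–Schmidt norm, and $\|\cdot\|_\kappa$ the $L^\kappa$ norm. Constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. They may depend on moment exponents, but never on $\varepsilon$.

Put $\mathcal L=\sum_k(\partial_{kk}-y_k\partial_k)$. Let $\tau$ be the first maximiser of $S_n-\varepsilon n$. Derivatives of $S_\tau$ mean those of $S_n$, evaluated at $n=\tau$. With

$$\pi_n=e^{S_n-\varepsilon n-h},\qquad\bar\pi_k=\sum_{n\ge k}\pi_n,\qquad V_k=\bar\pi_k/|g|,$$

we have

$$g=\sum_n\pi_nDS_n,\qquad D^2h=\sum_n\pi_nD^2S_n+\sum_n\pi_n(DS_n-g)^{\otimes2}.\tag{8}$$

The size of derivatives in $y_k$ is measured by

$$W_k=1\ \text{ in case (G)},\qquad W_k=\Big(u_k+\sum_{i=1}^{q-1}\bar u_{k-i}\bar u_{k-i+q}\Big)^{-1/2}\ \text{ in case (A)}.$$

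For an integer interval $I=[i,j]$, let $S_I=\log P_I$ be $S_{j-i+1}$ evaluated at $y_i,\dots,y_j$, and let $S_\emptyset=0$. As for interaction potentials in statistical mechanics, set

$$\phi_{[i,j]}=S_{[i,j]}-S_{[i+1,j]}-S_{[i,j-1]}+S_{[i+1,j-1]},\qquad\text{so that}\qquad S_J=\sum_{I\subset J}\phi_I.$$

### A.1 Proofs of the Main Results

**Proof of Proposition 1.**

*Step 1: smoothness.* For a ball $B$ and $\delta>0$, put $u_k^*=\sup_B\eta_{-k}^2+\delta\|\eta_{-k}^2\|_{C^3(B)}$. On $B$, the spatial derivatives of $\Pi_n$ up to order three are bounded by $C(1+n/\delta)^3\Pi_n(u^*)$.

The Lyapunov exponent of (2) is the infimum over $n$ of $n^{-1}$ times the expected log-norm of a product of $n$ companion matrices. By monotone convergence, the exponent for $u^*$ is below $\varepsilon$ when $B$ and $\delta$ are small. The series for $e^h$ therefore converges in $C^3$ on compact sets. The same holds for both coefficients in $e^h=R_0(s)+R_1(s)\eta_{-k}(s)^2$, which do not involve $\eta_{-k}$.

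*Step 2: counting.* We use the Gaussian Kac–Rice formula (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4 and Proposition 6.5). Let $\Psi$ be a $C^2$ Gaussian map from an open subset of $\mathbb R^m$ to $\mathbb R^m$ with nondegenerate marginals. Let $Y$ be a continuous, jointly Gaussian mark. Then

$$\mathbb E\sum_{\Psi(x)=0}F(x,Y(x))=\int\mathbb E\big[|\det\Psi'(x)|\,F(x,Y(x))\mid\Psi(x)=0\big]\,p_{\Psi(x)}(0)\,dx.$$

This holds for bounded continuous $F\ge0$. Both sides define locally finite measures, so it holds for Borel $F\ge0$.

At a site where $g=0$, every nonconstant monomial of $e^h$ vanishes. Such a site is a global minimum and hence not a hot spot. We may therefore classify hot spots by the first index $k$ with $g_k\ne0$.

Condition on all fields except $\eta_{-k}$, and put $f(s,z)=\log(R_0(s)+R_1(s)z^2)$. On $\{\partial_zf\ne0\}$, apply the formula to

$$\Psi(s,z)=\big(\eta_{-k}(s)-z,\ \ \partial_zf(s,z)\nabla\eta_{-k}(s)+\nabla_sf(s,z)\big).$$

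Its zeros are the critical points of $h$ with $g_k\neq0$, and at these $|\det\Psi'|=|\nabla^2h\text{'s determinant}|$.

Given $y$, the gradient $\sum_lg_l\xi_l$ has density $(2\pi)^{-d/2}|g|^{-d}$ at zero, and conditioning it to vanish replaces $\xi$ by $\xi^\perp$. Integrating over the other fields by Bayes' formula thus gives (4), restricted to the event that $k$ is the first index with $g_k\ne0$. Summing over $k$ completes the proof. ∎

**Proof of Theorem 1.** The existence and positivity of the $\lambda_{2j}$ are part of Lemma A.3.

*Step 1: a moment bound.* This step assumes only that $1<\kappa<\kappa_1<q_*/2$. For a symmetric $K$ that depends only on $y$, expanding $K[\xi^\perp]$ gives

$$\mathbb E\big[|K[\xi^\perp]-K[\xi]|^\kappa\mid y\big]\le C\|K\|_{\rm op}^\kappa.\tag{9}$$

Fix a large $k_0=2^{i_0}$ and put $f_0=\log\sum_{n<k_0}e^{S_n-\varepsilon n}$. As in (8), dropping a positive semidefinite covariance term gives

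$$\mathcal Hh\succeq(1-\bar\pi_{k_0})\mathcal Hf_0+\sum_{n\ge k_0}\pi_n\mathcal HS_n=:\mathcal H'.$$

Hence $\det_+(-\mathcal Hh)\le|\mathcal H'|^d$.

Write $[f]=|\nabla^2f|+|D^2f|$. Since $e^{f_0}\ge1$ is a polynomial with bounded coefficients, all moments of $[f_0]$ are bounded. Put $\theta=1/(\kappa_1\wedge2)-1/2$. By (9), Hölder's inequality, Lemma A.3(iii) and Lemma A.5,

$$\begin{aligned}\Big\|\frac{|\mathcal H'|}{|g|}\Big\|_\kappa&\le C\Big\|\frac{[f_0]}{|g|}\Big\|_\kappa+C\sum_{i\ge i_0}\Big\|V_{2^i}\max_{n<2^{i+1}}[S_n]\Big\|_\kappa\\&\le C+C\sum_{i\ge i_0}2^{i\theta}\varpi(2^i/T)\le CT^\theta,\end{aligned}\tag{10}$$

where $\varpi$ is defined in Lemma A.5. Under the hypothesis of the theorem, we may take $\kappa>\max(2,d)$. Then $\theta=0$, so the integrand in (4) is uniformly integrable.

*Step 2: convergence in law.* Since $q_*\ge5$, Lemma A.1 and the tightness of $\tau/T$ give $\max_{k\le\tau}W_k^2=O_P(T^{2/5+\delta})$ for every $\delta>0$. Bounding row sums by Lemmas A.1(i) and A.4, we obtain

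$$\|D^2S_\tau\|_{\rm op}=O_P(T^{2/5+2\delta})=o_P(\sqrt T)$$

for small $\delta$. Lemma A.4, (9) and Lemma A.3(iv) now yield

$$\mathcal Hh=\nabla^2S_\tau+o_P(\sqrt T),\qquad|g|^2=\lambda_2\tau\,(1+o_P(1)).$$

By Lemma A.3(iv), the process $T^{-1/2}(S_{\lfloor Tt\rfloor},\nabla^2S_{\lfloor Tt\rfloor})$ converges to

$$\big(\sqrt{\lambda_0}\,\mathbb B_t,\ \ H_t^\circ-\lambda_2\lambda_0^{-1/2}\mathbb B_tI_d\big).$$

Here $\mathbb B$ is a standard Brownian motion and $H^\circ$ is an independent matrix-valued Brownian motion. Jointly, $\tau/T$ converges to the unique maximiser $t_*$ of $\mathbb B_t-\mu t$, where $\mu=\lambda_0^{-1/2}$. Therefore

$$\frac{\mathcal Hh}{|g|}\ \Rightarrow\ \lambda_2^{-1/2}\big(H_1^\circ-\lambda_2\lambda_0^{-1/2}XI_d\big),\qquad X=\frac{\mathbb B_{t_*}}{\sqrt{t_*}},$$

with $X$ independent of $H_1^\circ$.

*Step 3: the constants.* By Williams (1974), the maximum $m$ of $\mathbb B_t-\mu t$ and its location $t$ have joint density

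$$2\mu m(2\pi t^3)^{-1/2}e^{-(m+\mu t)^2/(2t)}.$$

In the variables $x=(m+\mu t)/\sqrt t$ and $z=\mu\sqrt t$, this becomes $4(x-z)\varphi(x)$ on $0<z<x$, where $\varphi$ is the standard normal density. Thus $X$ has density $2x_+^2\varphi(x)$. Together with Steps 1 and 2, this proves (5).

Let $U,V$ be standard normals with correlation $\varrho$. The identity $\mathbb E[U_+^2V_+]=(1+\varrho)^2/(2\sqrt{2\pi})$ gives (6).

For $d=2$, write $-\tfrac12\operatorname{tr}H=\sqrt{2\lambda_4/3}\,V$. Then $V$ has the correlation $\varrho$ of the theorem with $U$. Also $\det H=(2\lambda_4/3)(V^2-E)$, where $E$ is an independent unit exponential. Hence (5) equals

$$\frac{2\lambda_4}{3\pi\lambda_2}\,\mathbb E\big[U_+^2(V^2-1+e^{-V^2});\,V>0\big].$$

With $\vartheta=\arccos(-\varrho)$, the quadrant moments are

$$2\pi\,\mathbb E[U_+^2;V>0]=\vartheta+\varrho\sqrt{1-\varrho^2},\qquad2\pi\,\mathbb E[U_+^2V_+^2]=(1+2\varrho^2)\vartheta+3\varrho\sqrt{1-\varrho^2}.$$

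The weight $e^{-V^2}$ contributes a factor $3^{-1/2}$ and changes the variance of $V$ to $1/3$. Substitution gives (7). ∎

**Proof of Theorem 2.** Put $x_T=(T\log^{q-1}T)^{1/q}$. Let $B_T=x_T^2$ for $q\le3$, and $B_T=\sqrt T\log^2T$ for $q=4$. Let $G_T=T$ for $q=1$, $G_T=\sqrt T\log T$ for $q=2$, and $G_T=\sqrt T$ otherwise. Then $B_T/G_T\asymp\Lambda_q(\varepsilon)$. Write $K=D^2S_\tau$.

*Step 1: we show that*

$$|g|=O_P(G_T),\qquad|K|+|\mathcal LS_\tau|=O_P(B_T).\tag{11}$$

Choose $L$ large and then $L'$ large. With probability close to one, $\tau\le LT$ and $\max_{1\le k\le LT}W_k<x$, where $x=L'x_T$. For $\hat W_k=W_k\wedge x$, Lemma A.1(ii) gives

$$T\,\mathbb E\hat W_k^2\le CG_T^2,\qquad T\,\mathbb E\hat W_k^4\le CB_T^2.$$

On the event above, $|\partial_kS_\tau|\le C\hat W_k$ and $|K_{kl}|\le\sum_{I\ni k,l}\chi_I\hat W_k\hat W_l$, with $\chi_I$ from Lemma A.2. The last sum has $L^2$ norm at most $C\rho^{|k-l|}\|\hat W_0^2\|_2$. With Lemma A.4, this proves the bounds on $|g|$ and $|K|$.

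For the remaining bound, take a smooth function $b$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Define

$$\mathcal L^xf=\sum_k(\partial_k-y_k)\big(b(W_k/x)\,\partial_kf\big).$$

On the same event, $\mathcal L^xS_\tau=\mathcal LS_\tau$. Gaussian integration by parts shows that $\mathcal L^x\phi_I$ is centred. Since $|\partial_kW_k|\le W_k^2$ and $|y_k|W_k\le1$,

$$|\mathcal L^x\phi_I|\le C\chi_I\sum_{k\in I}(1+\hat W_k^2).$$

Lemma A.3(i) with $\kappa=2$ completes (11).

*Step 2: negative eigenvalues.* Write the negative part of $K$ as $K_-=K_1+K_2$, where $K_1$ carries its $d$ largest eigenvalues. We claim that $|K_2|\ge cB_T$ with probability at least $3/4$. Fix $a>0$ such that $\mathbb P(\tau\ge aT)\ge0.9$ for large $T$. We use the events $E_k(x)$ of Lemma A.1(iii).

Suppose $q\le3$. Divide $[1,aT]$ into $2d+3$ equal parts. In each part, the events $E_k(c_1x_T)$ at spacing $2q+1$ are independent, and their probabilities sum to at least $c\,c_1^{-q}$. If $c_1$ is small, then with probability close to one each of the $d+1$ even-numbered parts contains an occurrence.

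The corresponding principal submatrix of $K$ has diagonal entries at most $-c_1^2B_T/9$. Its other entries are negligible by Lemma A.4. Hence $K$ has $d+1$ eigenvalues below $-cB_T$, which proves the claim.

Suppose $q=4$. Let $\Delta$ be the diagonal matrix with entries

$$\Delta_k=\sum_{j:\ C\le2^j\le T^{1/10}}4^j\,\mathbf 1_{E_k(2^j)}\qquad(q<k\le aT/2),$$

and zeros elsewhere. For each $k$ the events are disjoint. Thus $\Delta_k\le T^{1/5}$ and $\mathbb E\Delta_k^2\ge c\sum_jj^3\ge c\log^4T$. The entries are finitely dependent, so Chebyshev's inequality gives $|\Delta|\ge cB_T$ with probability tending to one. On $\{\tau\ge aT\}$,

$$\tfrac19|\Delta|^2\le-\operatorname{tr}(K\Delta)\le\operatorname{tr}(K_-\Delta)\le d\,T^{1/5}|K|+|K_2|\,|\Delta|.$$

The claim follows from (11).

*Step 3: the lower bound.* Let $\mu_i$ be the eigenvalues of $K$ compressed to the orthogonal complement of $e$. By Lemma A.4 and $G_T=o(B_T)$,

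$$\mathcal Hh=\sum_i\mu_i(\zeta_i\zeta_i^\top-I_d)+\big(\mathcal LS_\tau-\langle e,Ke\rangle\big)I_d+o_P(B_T).\tag{12}$$

Given $y$, the $\zeta_i$ are independent standard normal vectors.

By Steps 1 and 2 and eigenvalue interlacing, there is a constant $L$ and an event, determined by $y$ and of probability at least $1/2$, on which:

- $|g|\le LG_T$ and $|K|+|\mathcal LS_\tau|\le LB_T$;
- the negative $\mu_i$, apart from the $d-1$ most negative, have sum of squares at least $cB_T^2$.

On this event, the first sum in (12) is $\prec-(L+2)B_TI_d$ with conditional probability bounded away from zero. We show this by the compactness argument for the second Wiener chaos (cf. Nourdin and Poly, 2012).

Take any sequence of admissible spectra $(\mu_i/B_T)$, and order the positive and negative terms separately by modulus. Along a subsequence, each term converges to some $\mu_i^*$, and the sum of squares converges. By Lindeberg's theorem, the normalised sums converge in law to

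$$\sum_i\mu_i^*(\zeta_i\zeta_i^\top-I_d)+\upsilon\,\mathbf G.$$

Here $\upsilon^2$ is the part of the sum of squares lost in the limit, and $\mathbf G$ is an independent nondegenerate Gaussian symmetric matrix. Either $\upsilon>0$, or at least $d$ of the $\mu_i^*$ are negative. In both cases the open set $\{M\prec-(L+2)I_d\}$ has positive probability. The portmanteau theorem gives the uniform bound.

Consequently $\mathbb P(-\mathcal Hh\succeq B_TI_d,\ |g|\le LG_T)\ge c$ for large $T$. By (4), $\mathcal N_\varepsilon\ge c(B_T/G_T)^d$.

*Step 4: upper bounds for $d=1$.* For $q=3,4$, let $\kappa_1$ approach $q/2$ in (10).

Now let $q\le2$. By (8) and formula (15) below, $D^2h\succeq-\operatorname{diag}(|g_k|/|y_k|)$. Since $\mathbb E[(\xi_k^\perp)^2\mid y]=1-e_k^2$, we get

$$\mathcal N_\varepsilon\le C+C\sum_{k\ge1}J_k,\qquad J_k=\mathbb E\Big[|e_k|\Big(|y_k|+\frac{1-e_k^2}{|y_k|}\Big)\Big].$$

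We first show that $J_k\le C$. Write $e^h=R_0+R_1u_k$ and $t=(\sum_{l\ne k}g_l^2)^{1/2}/|g_k|$. The derivatives $\partial_lR_0$ and $\partial_lR_1$ have the same sign. So $t$ is within an absolute factor of $\max(t_0/|y_k|,\,t_1|y_k|)$, where $t_0$ and $t_1$ do not involve $y_k$. Also $|e_k|(1-e_k^2)\le\min(t^2,1/t)$. The integral of this bound against $dy_k/|y_k|$ is at most an absolute constant, as required.

If $q=2$, Lemma A.1(i) gives $|e_k|\le C(|y_k|W_k^2V_k)^{1-\delta}$ for small $\delta>0$. Moreover,

$$|y_k|^{-\delta}W_k^{2-2\delta}\le(u_k\bar u_{k-1}\bar u_{k+1})^{-1/2+\delta/4},$$

and the right side has a finite moment of some order above one. Hölder's inequality and Lemma A.5 give

$$\sum_kJ_k\le C+C\sum_k\big(k^{-1/2}\varpi(k/T)\big)^{1-\delta}\le CT^{(1+\delta)/2}.$$

If $q=1$, then $g_k=2\bar\pi_k/y_k$. For $k\ge2$ it follows that $|e_k|\le|g_k/g_1|\le|y_1y_k|\Sigma_k$, where

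$$\Sigma_k=\alpha_1\sum_{n\ge k}e^{-\varepsilon(n-1)}\prod_{2\le l\le n,\ l\ne k}\alpha_1u_l.$$

Criticality gives $\mathbb E(\alpha_1u_l)^\theta\le e^{C\theta^2}$ for $0<\theta\le1$. Take $\theta=c\varepsilon$ with $c$ small, and use $|e_k|\le|e_k|^\theta$ and $\mathbb E|y_k|^{\theta-1}\le C/\theta$. This gives $J_k\le CT^{3/2}e^{-ck/T}$. Since also $J_k\le C$, we obtain $\sum_kJ_k\le CT\log T$. ∎

### A.2 The Critical Recursion and Its Derivatives

Let $A(y)$ be the companion matrix of (2), and let $\mathbf 1$ be the vector of ones. Then

$$P_{[i,j]}=\mathbf 1^\top A(y_j)\cdots A(y_i)(1,0,\dots,0)^\top.\tag{13}$$

Equivalently, $P_{[1,n]}$ is the sum of the weights $\prod_ja_{t_j-t_{j-1}}(y_{t_j})$ over all paths $0=t_0<\dots<t_m$ with steps at most $r$ and with $n-r<t_m\le n$.

The polynomial $P_I$ is affine in each $u_k$ and has nonnegative coefficients. For any such polynomial $P$, let $v_k$ be the proportion of its value carried by the monomials containing $u_k$. Let $v_{kl}$ be the proportion carried by those containing both $u_k$ and $u_l$, with $v_{kk}=v_k$. Then

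$$\partial_k\log P=2v_k/y_k,\tag{14}$$

$$\partial_{kl}\log P=\frac{4(v_{kl}-v_kv_l)}{y_ky_l}-\frac{2v_k}{u_k}\delta_{kl}.\tag{15}$$

Note that $(v_{kl}-v_kv_l)$ is a covariance matrix. We begin with the influence of a single innovation.

**Lemma A.1.** Let $k,l\in I$ and $P=P_I$.

(i) We have $cu_k/(1+u_k)\le v_k\le Cu_kW_k^2$. Moreover, $|\partial_kS_I|\le CW_k$ and $|\partial_{kl}S_I|\le CW_kW_l$.

(ii) In case (A), $\mathbb P(W_k>x)\le Cx^{-q}\log^{q-1}x$ for $x\ge2$.

(iii) In case (A), for large $x$ there is an event $E_k(x)\subset\{1\le x|y_k|<2\}$, determined by $y_{k-q},\dots,y_{k+q}$, with probability at least $cx^{-q}\log^{q-1}x$. On this event, $\partial_{kk}S_I\le-x^2/9$ whenever $I\supset[k-q,k+q]$.

*Proof.* (i) Write $P=R_0+R_1u_k$, so that $v_k=u_k/(u_k+R_0/R_1)$.

In case (G), we have $a_1\ge\beta_1$ and $a_i\le Ca_1$. In any path, replace the step that ends at or passes over $k$ by unit steps. If the path ends before $k$, extend it to $k$ by unit steps. This map is boundedly many-to-one and lowers weights by at most a constant factor. Its images enter $k$ by a unit step. Hence $P\asymp a_1(y_k)P^*$ uniformly in $y_k$, where $P^*$ does not involve $y_k$. Thus $R_0\asymp R_1$.

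In case (A), paths correspond to the subsets of $I$ that meet every run of $q$ consecutive integers in $I$. Changing a bounded number of points changes the coefficient of the monomial by a bounded factor. Inserting $k$ is always allowed, so $R_0\le CR_1$.

For $1\le i<q$, every run through $k$ contains $k-i$ or $k-i+q$. We may therefore delete $k$ and insert those of these two points that lie in $I$. This gives $R_1\bar u_{k-i}\bar u_{k-i+q}\le CR_0$.

The bounds on $v_k$ follow. The derivative bounds follow from (14), (15) and $v_{kl}\le\sqrt{v_kv_l}$.

(ii) The $q$ summands that define $W_k$ are independent, and $\mathbb P(\bar u_1\bar u_2\le x^{-2})\le Cx^{-1}\log x$.

(iii) Require $1\le x|y_k|<2$ and $|y_{k\pm q}|\ge1$. For $1\le i<q$ and a small constant $c_0$, also require

$$x^{(2i-1)/(2q)}\le x|y_{k-i}|\le x^{i/q},\qquad x\,|y_{k-i}y_{k-i+q}|\le c_0.$$

Each pair contributes a probability of order $x^{-1}\log x$, which gives the stated bound.

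On this event, $u_l\le1$ for $|l-k|<q$, and $u_{k-i}$ increases with $i$. So $u_{k-i}u_{k+j}\le c_0^2x^{-2}$ whenever $i,j\ge1$ and $i+j\le q$. Every path avoiding $k$ contains such a pair of points. Replacing all its points in $[k-q,k+q]$ by $\{k-q,k,k+q\}$ shows that $R_0\le Cc_0^2x^{-2}R_1$. For small $c_0$ we get $v_k\ge2/3$, and (15) finishes the proof. ∎

Long-range interactions are small, although no uniform contraction is available in case (A).

**Lemma A.2.** There are random variables $0\le\chi_I\le C$ such that

$$|\partial_k\phi_I|\le\chi_IW_k,\qquad|\partial_{kl}\phi_I|\le\chi_IW_kW_l.$$

For every $\kappa\ge1$, every $k$ and every function $F$ of $y_{k-q},\dots,y_{k+q}$,

$$\|\chi_IF\|_\kappa\le C\rho^{|I|}\|F\|_\kappa,\qquad\|\phi_I\|_\kappa\le C\rho^{|I|}.$$

*Proof.* Call $2r$ consecutive indices a *good block* if $1\le|y_l|\le2$ on all of them. The matrix product over a good block has all entries in $[c,C]$.

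By Birkhoff (1957), such a matrix has bounded projective diameter and is a uniform strict contraction of Hilbert's projective metric. The other factors have no zero row or column, and do not expand that metric. So if a product $M$ contains $N\ge1$ disjoint good blocks, then

$$\Big|\log\frac{(x^\top Mz)(x'^\top Mz')}{(x^\top Mz')(x'^\top Mz)}\Big|\le C\rho^N\tag{16}$$

for all nonzero nonnegative vectors $x,x',z,z'$.

Let $N_I$ be the largest number of disjoint good blocks in $I$. We take $\chi_I=C\rho^{N_I}$, with $C$ and $\rho$ sufficiently large. Counting only the blocks of a fixed partition that avoid $[k-q,k+q]$ gives the bound on $\|\chi_IF\|_\kappa$.

If $N_I\ge3$, then (13) and (16) give $|\phi_I|\le\chi_I$. The event $N_I<3$ is exponentially unlikely, and always $|\phi_I|\le C\sum_{l\in I}(1+|\log u_l|)$. This proves the bound on $\|\phi_I\|_\kappa$.

For the derivatives we use a comparison. Suppose that $P$ and $\tilde P$ are polynomials as above, and that $\log(P/\tilde P)$ oscillates by at most $\delta\le1$ as $u_k$ and $u_l$ range over $(0,\infty)$. Sending these variables to $0$ or $\infty$ compares the coefficients. So $v_k$, $v_l$ and $v_{kl}$ agree for $P$ and $\tilde P$ up to factors $1+O(\delta)$. If $P$ is one of the $P_J$, then by (14), (15) and Lemma A.1,

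$$|\partial_k\log(P/\tilde P)|\le C\delta W_k,\qquad|\partial_{kl}\log(P/\tilde P)|\le C\delta W_kW_l.$$

Now let $I=[i,j]$ and $k\le l$. By Lemma A.1, we may assume that $N_I$ is large. One of the intervals $(i,k)$, $(l,j)$ and $(k,l)$ contains at least $(N_I-4)/3$ disjoint good blocks.

- For $(i,k)$, apply (16) and the comparison to $P_{[i,j']}/P_{[i+1,j']}$, with $j'=j-1$ and $j'=j$.
- For $(l,j)$, do the same for $P_{[i',j]}/P_{[i',j-1]}$, with $i'=i$ and $i'=i+1$.
- For $(k,l)$, we have $k<l$. By (16), each of the four polynomials in $\phi_I$ can be compared with a product of a function of $u_k$ and a function of $u_l$. The mixed logarithmic derivative of such a product is zero.

Each case gives the stated bound. First derivatives are covered by taking $k=l$. ∎

The next lemma collects the consequences for partial sums.

**Lemma A.3.**

(i) Let $X_I$ be centred and depend only on the $(y_l,\xi_l,\Gamma_l)$ with $l$ within distance $q$ of $I$. If $\kappa>1$ and $\|X_I\|_\kappa\le M\rho^{|I|}$, then

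$$\Big\|\max_{n\le N}\Big|\sum_{I\subset[1,n]}X_I\Big|\Big\|_\kappa\le CMN^{1/(\kappa\wedge2)}.$$

(ii) For every $\kappa$, we have $\|\max_{n\le N}|S_n|\|_\kappa\le C\sqrt N$. The limit $\lambda_0$ is finite and positive. For every $\delta>0$ there is a coupling with $S_n=\sqrt{\lambda_0}\,\mathbb B_n+o(n^\delta)$ almost surely. In particular, $\tau/T$ converges in law to a positive finite variable.

(iii) If $1<\kappa<q_*/2$, then $\big\|\max_{n\le N}(|\nabla^2S_n|+|D^2S_n|)\big\|_\kappa\le CN^{1/(\kappa\wedge2)}$.

(iv) If $q_*\ge5$, then $\lambda_2,\lambda_4\in(0,\infty)$, and $|DS_n|^2/n\to\lambda_2$ almost surely. The pair $(S_n,\nabla^2S_n)$ satisfies the functional central limit theorem, with the covariance of $(\sqrt{\lambda_0}U,H)$.

*Proof.* (i) Split the intervals of length $m$ into $m+2q+1$ families of independent terms. Apply the Doob and Marcinkiewicz–Zygmund inequalities to each family, and sum over $m$.

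(ii) The sequence $X_j=\sum_{i\le j}\phi_{[i,j]}$ is stationary and ergodic. Its partial sums differ from $S_n$ by at most $\sum_{I\ni0}|\phi_I|$, which has all moments. Thus $\mathbb EX_j=\gamma=0$ and $\mathbb ES_n=O(1)$. Part (i) gives the maximal bound.

Resampling $y_0$ changes $X_j$ by $O(\rho^j)$ in every $L^\kappa$. For a centred stationary function of an i.i.d. sequence with this property, Berkes et al. (2014) give a Brownian approximation of the partial sums with almost sure error $o(n^{1/\kappa})$, for any $\kappa>2$. Its variance is the long-run variance $\lambda_0$.

Finally, integration by parts gives $\mathbb E[S_n(y_k^2-1)]=2\,\mathbb Ev_k\ge c$ for $k\le n$. Bessel's inequality yields $\lambda_0>0$.

(iii) By (3) and Lemmas A.1 and A.2, $\|\nabla^2\phi_I\|_\kappa\le C\rho^{|I|}$. Since $q_*\ge3$, the function $\phi_I$ is smooth along almost every coordinate line, with bounded first and second derivatives along it. Integration by parts gives $\mathbb E\nabla^2\phi_I=\mathbb E[\mathcal L\phi_I]I_d=0$, so (i) applies.

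Also $\max_{n\le N}|D^2S_n|^2\le\sum_{k\le N}Y_k^2$, where $Y_k=\sum_{I\ni k}\sum_l|\partial_{kl}\phi_I|$ is stationary and in $L^\kappa$. This gives the second bound.

(iv) Put $\tilde g_k=\sum_{I\ni k}\partial_k\phi_I$. The distance between $DS_n$ and $(\tilde g_k)_{1\le k\le n}$ is at most $Y_0'+Y_{n+1}'$, where $Y_j'=\sum_{I\ni j}|D\phi_I|$ is stationary and in $L^2$. By the ergodic theorem, $|DS_n|^2/n\to\mathbb E\tilde g_0^2=\lambda_2$ almost surely and in mean. The limit is positive by Lemma A.1(i).

Keeping only the terms with $|I|\le m$ gives finitely dependent sums, to which Donsker's theorem applies. The proof of (i) makes the rescaled remainder uniformly small in $L^2$ as $m\to\infty$. This gives the functional limit and the convergence of the covariances.

By the moment bounds and smoothness along coordinate lines, $S_n$ lies in the Gaussian Sobolev space of order two. Therefore

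$$\mathbb E[S_n\mathcal LS_n]=-\mathbb E|DS_n|^2,\qquad\mathbb E(\mathcal LS_n)^2=\mathbb E|DS_n|^2+\mathbb E|D^2S_n|^2.$$

By isotropy,

$$\mathbb E[\Gamma_{0,ij}\Gamma_{0,kl}]=\frac{m_4}3(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})-\delta_{ij}\delta_{kl}.$$

Inserting these identities into (3) gives the stated covariance, with $\lambda_4=m_4\lambda_2+3\lim n^{-1}\mathbb E|D^2S_n|^2$. ∎

The weights $\pi_n$ concentrate near $\tau$. This is the localisation mechanism of Golosov (1984). We also need to know that $\tau$ avoids the indices at which $W_k$ is large.

**Lemma A.4.** For every $\delta>0$,

$$|g-DS_\tau|+|\mathcal Hh-\mathcal HS_\tau|=O_P(T^\delta).$$

With probability tending to one, $|\partial_{kl}S_\tau|\le T^{-10}$ whenever $|k-l|\ge T^\delta$.

*Proof.* We may assume $\delta<1$. Put $w=T^{\delta/10}$ and $F_n=S_n-\varepsilon n$.

On either side of its maximum, a Brownian motion with negative drift decreases locally like a three-dimensional Bessel process (Williams, 1974). Such a process exceeds $t^{1/2+\delta/100}$ for all small $t$. So the drop from the maximum is everywhere at least a random positive multiple of $|t-t_*|^{1/2+\delta/100}$.

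By scaling, the drop of $\sqrt{\lambda_0}\mathbb B_t-\varepsilon t$ at distance $w/2$ or more from its maximiser is at least of order $w^{2/5}$ in probability. By Lemma A.3(ii), this process approximates $F_{\lfloor t\rfloor}$ on $[0,T^2]$ within $O_P(w^{1/4})$. Hence, with probability tending to one,

$$\tau\le T^{3/2},\qquad F_\tau-F_n\ge w^{1/3}\ \ (|n-\tau|>w),\qquad F_n\le-\sqrt n\ \ (n\ge T^2).\tag{17}$$

Let $\Omega$ be the event that (17) and the following bounds hold:

- $|\log u_l|\le\log^2T$ and $|y_l|\le\log T$ for $|l|\le T^2$;
- $W_l+|y_l|\le(l+T)^3$ for all $l\ge1$;
- $\chi_I\le e^{-cw}$ for all $I\subset[1,T^2]$ with $|I|\ge w$.

Union bounds give $\mathbb P(\Omega)\to1$. The last two bounds and Lemma A.2 prove the second assertion.

We next bound $W_k$ near $\tau$ in case (A). Fix $k\ge1$, resample the $y_l$ with $|l-k|<q$, and let $\tau'$ be the new maximiser. It has the law of $\tau$ and is independent of the original $W_k$.

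With probability at least $1/2$, the new values satisfy $|\log u_l|\le\log^2T$. Since $0\le\partial S_n/\partial\log u_l\le1$, on $\Omega\cap\{|\tau-k|\le2w\}$ every $F_n$ then changes by $O(\log^2T)$. By (17), this forces $|\tau'-\tau|\le w$. Thus

$$\mathbb P(\Omega,\ |\tau-k|\le2w,\ W_k>w^2)\le2\,\mathbb P(|\tau-k|\le3w)\,\mathbb P(W_0>w^2).$$

The sum over $k$ is at most $Cw\,\mathbb P(W_0>w^2)$, which tends to zero. We may therefore assume that $W_k\le w^2$ for all $k\geq1$ with $|k-\tau|\le2w$. In case (G) this is automatic.

Let $|n-\tau|\le w$. In the expansion of $S_n-S_\tau$, the intervals of length at least $w$ contribute negligibly to the derivatives. There are at most $w^2$ other intervals. So the entries of $D(S_n-S_\tau)$ have absolute sum $O(w^5)$, and those of $D^2(S_n-S_\tau)$ have absolute sum $O(w^8)$.

For the remaining $n$, the derivatives are bounded by a polynomial in $n+T$, and (17) makes their contribution to (8) negligible. Hence

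$$\sum_k(1+|y_k|)\,|g_k-\partial_kS_\tau|+\sum_{k,l}|\partial_{kl}h-\partial_{kl}S_\tau|=O(w^{10})=O(T^\delta).$$

Up to a constant, the left side bounds $\mathbb E[|\mathcal Hh-\mathcal HS_\tau|\mid y]$. ∎

The last lemma controls the denominator in (4).

**Lemma A.5.** For each $\kappa\ge1$ there are $k_0$, $c$ and $C$ such that, for $k\ge k_0$,

$$\|V_k\|_\kappa\le Ck^{-1/2}\varpi(k/T),\qquad\varpi(x)=\begin{cases}e^{-c\sqrt{\log(1/x)}},&x\le1,\\x^{-2},&x\ge1.\end{cases}$$

If $\kappa<q_*-1$, then $\|1/|g|\|_\kappa\le C$.

*Proof.* Put $Q_m=\sum_{l=1}^m u_l/(1+u_l)^2$. Each $\partial_lS_n$ has the sign of $y_l$, so (8), (14) and Lemma A.1(i) give

$$|g|^2\ge c\,\bar\pi_m^2Q_m\qquad(m\ge1).\tag{18}$$

The variable $Q_m^{-1/2}$ has finite moments of all orders below $m$. Grouping terms and applying Jensen's inequality gives $\|Q_m^{-1/2}\|_{2\kappa}\le Cm^{-1/2}$ for $m\ge k_0$.

In case (A), $S_n\le S_{q-1}$ for $n\le q-1$, so $\bar\pi_{q-1}\ge c$. In case (G), $S_{n+1}\ge S_n+\log\beta_1$, so $\bar\pi_m\ge c$ for each fixed $m$. The last assertion follows from (18).

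Suppose that $m\ge k_0$ and that $\bar\pi_k/\bar\pi_m\le\theta$ on an event $\Omega$. Using (18) at $m$ on $\Omega$, and at $k$ on its complement, gives

$$\|V_k\|_\kappa\le C\theta m^{-1/2}+Ck^{-1/2}\,\mathbb P(\Omega^c)^{1/(2\kappa)}.\tag{19}$$

If $k\asymp T$, take $m=k$ and $\theta=1$.

If $k\ge4T$, take $m=\lceil T\rceil$ and $\Omega=\{S_n-S_m\le\varepsilon n/4\text{ for all }n\ge k\}$. Lemma A.3(ii), applied on dyadic ranges, shows that $\mathbb P(\Omega^c)=O((T/k)^M)$ for every $M$. On $\Omega$,

$$\bar\pi_k/\bar\pi_m\le\sum_{n\ge k}e^{-\varepsilon n/4}\le C(T/k)^3.$$

Now (19) gives the claim.

If $T/k$ is large, take $m=\lceil\sqrt{kT}\rceil$. Put $J=\lfloor\sqrt{\log_2(T/m)}\rfloor$ and $n_j=2^{Jj}m\le T$ for $0\le j\le J$. The variables $S_{(n_{j-1},n_j]}$ are independent. By the central limit theorem, each exceeds $3\sqrt{n_j}$ with probability at least $c$.

By Lemmas A.2 and A.3, $\|S_{n_j}-S_{(n_{j-1},n_j]}\|_2\le C\sqrt{n_{j-1}}$. Chebyshev's inequality shows that, outside an event of probability $(1-c)^J+CJ2^{-J}$, some $j\geq1$ satisfies

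$$S_{n_j}-\varepsilon n_j\ge\sqrt{n_j}\ge\log m+\max_{n\le m}S_n.$$

In that case $\bar\pi_m\ge1/2$. Applying (19) with $\theta=2$ completes the proof. ∎
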